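\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{experiment}{Experiment}
\newtheorem{algo}{Algorithm}
\newtheorem{adversary}{Adversary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Opt}{\mathsf{Adv}^*}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\fdim}{fdim}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Membership Inference by Collusion:\\The Query Cost of Every Model Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A training algorithm that colludes with an attacker can reveal who was in the training set without overfitting. The known proof of this fact lets the algorithm return an arbitrary function, and the known black-box implementations use large neural networks. They leave open what collusion can achieve when the model must belong to a prescribed class, such as the linear classifiers.

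This paper determines the asymptotically optimal membership advantage of a colluding attacker who makes $k$ label queries, for every class of binary classifiers. On $n$ training points, the number of queries needed for a fixed advantage is one, linear in $n$, exponential in $n$, or infinite. We find the leading constant in the linear case and the exponent in the exponential case. In the linear case each query is worth a \emph{whole number} $r$ of stored bits, where $r$ is a new dimension of the class. The main ingredient is a Sauer--Shelah theorem for adaptive queries: polynomially many decision trees of depth $k$ have at most $2^{(r+o(1))k}$ joint outcomes on the class. For linear classifiers in $\mathbb{R}^d$, advantage $1/2$ costs about $0.77\,n/d$ queries. Whenever the features have a density, every training algorithm can be subverted to meet this bound with an arbitrarily small change to its predictions.
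\end{abstract}

\section{Introduction}

Models trained on personal data are often built with code that the data holder has not inspected, and are then opened to queries from the public. Whoever wrote the code can use the model to carry information out. Yeom, Giacomelli, Fredrikson, and Jha~\cite{yeom} formalized this threat for membership inference, where an attacker tries to tell whether a given record was used in training. Their Theorem~4 turns a stable training algorithm into one that is nearly as stable, but whose answers to a few secret queries reveal membership almost perfectly. Overfitting is therefore not necessary for privacy loss.

That construction changes the model at many chosen points, so the result need not lie in the original model class. Yeom et al.\ point this out. They also give a variant that stays in the class, caution that many classes may lack the capacity for it, and observe that it succeeds on convolutional networks once these are wide enough. The distinction matters because a data holder who cannot audit the training code can still check that its output is, say, a linear classifier. The data holder can also limit queries, but cannot rely on the check alone, since a single real threshold can encode an entire dataset.

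In this paper, we ask what this capacity is: \emph{given a model class, how many queries does a colluding attacker need?} We answer the question for every class of binary classifiers.

\paragraph{The query cost of collusion}
Let $\Psi(R)$ be the largest advantage that $R$ bits of storage per training point can provide (Equation~\ref{eq:psi}). Theorem~\ref{thm:main} divides model classes into four kinds. If the VC dimension is infinite, one query suffices. If it is finite but the Littlestone dimension is infinite, the optimal advantage with $k$ queries is asymptotic to $\Psi(rk/n)$, where $r$ is a positive integer that we call the \emph{forest dimension}. If the class is infinite and has finite Littlestone dimension, the optimal advantage is asymptotic to $\Psi(\rho\log k/n)$ for a positive integer $\rho$. For finite classes it vanishes as $n$ grows. In particular, \emph{in any class that is simple enough to rule out overfitting, an attack with $o(n)$ queries has vanishing advantage, whatever the training algorithm does.}

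\paragraph{Counting transcripts}
An attacker sees only $k$ bits, but can ask different questions about different people, and so can draw on more than $k$ bits of the model. To bound this effect we must count the joint outcomes of many adaptive query strategies. The Sauer--Shelah lemma~\cite{sauer,shelah} gives an exponent equal to the VC dimension, which can be too large by any factor. Its analogue for trees~\cite{bhaskar} gives nothing once the Littlestone dimension is infinite. Theorem~\ref{thm:forest} finds the exact exponent. \emph{Polynomially many strategies extract no more, to first order, than $r$ perfectly independent ones, so fractional rates never occur.}

\paragraph{Subverting a given algorithm}
The optimal attack does not need a contrived learning problem. For linear classifiers, and for any class that has full forest dimension near each of its members, it can be added to an arbitrary training algorithm while changing an arbitrarily small fraction of the predictions (Theorem~\ref{thm:subvert}).

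\paragraph{Summary}
The function $\Psi$ comes from the theory of approximate membership data structures~\cite{guoli}, and the integer $\rho$ is the thicket density of Bhaskar~\cite{bhaskar}. Our contributions are the forest dimension, the counting theorem for it, and the resulting characterization of membership advantage.

\section{Background}

\subsection{Notation and preliminaries}
A data point is a pair $z=(x,y)\in\X\times\{0,1\}$, and a training set $S\sim\D^n$ consists of $n$ independent points from a distribution $\D$. A \emph{model class} is a nonempty set $\Hc$ of functions $\X\to\{0,1\}$. A training algorithm $A$, possibly randomized, is \emph{proper} if its output $A_S$ always lies in $\Hc$. We make the usual measurability assumptions of learning theory~\cite{blumer}. Logarithms are in base 2, and $\Ent$ denotes Shannon entropy.

Let $\kl(p\|q)$ be the relative entropy, in bits, between Bernoulli distributions with means $p$ and $q$. For $R\ge0$, define
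\begin{equation}\label{eq:psi}
\Psi(R)=\max\{p-q : p,q\in[0,1],\ \kl(p\|q)\le R\}.
\end{equation}
Up to normalization, this is the inverse of Vajda's tight form of Pinsker's inequality~\cite{vajda}. Because $\kl$ is jointly convex, $\Psi$ is concave. As $\Psi(0)=0$, it follows that $\Psi(\lambda R)\le\lambda\Psi(R)$ for $\lambda\ge1$. Pinsker's inequality and the bound $\kl(\frac12+x\|\frac12)\le4x^2$ give
\begin{equation}\label{eq:psibounds}
\tfrac12\min(1,\sqrt R)\le\Psi(R)\le\sqrt{(R\ln 2)/2}.
\end{equation}
Finally, $1-2^{-R}\le\Psi(R)<1$, so $\Psi$ is an increasing bijection from $[0,\infty)$ to $[0,1)$.

\subsection{Query trees and dimension}
An adaptive query strategy is described by a \emph{query tree}. This is a finite rooted tree in which each internal node is labeled by a point of $\X$ and has two children, one for each answer. A model $h$ determines a path through a query tree $T$, and we write $T(h)$ for the leaf that it reaches. The tree is \emph{complete of depth $t$} if all of its leaves have depth $t$.

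\begin{definition}[Transcript count]
Let $\pi_\Hc(m,k)$ be the largest size of $\{(T_1(h),\dots,T_m(h)) : h\in\Hc\}$ over all query trees $T_1,\dots,T_m$ of depth at most $k$.
\end{definition}

We omit the subscript when it is clear. A class of VC dimension $V$ labels $N$ points in at most $(N+1)^V$ ways~\cite{sauer,shelah}. Since the trees contain fewer than $m2^k$ points in total,
\begin{equation}\label{eq:sauer}
\log\pi(m,k)\le V(k+\log m).
\end{equation}

\begin{definition}[Forest dimension]
Query trees $T_1,\dots,T_r$ are \emph{independent} over $\Hc$ if every choice of one leaf from each tree equals $(T_1(h),\dots,T_r(h))$ for some $h\in\Hc$. The \emph{forest dimension} $\fdim(\Hc)$ is the supremum of the integers $r\ge0$ such that, for every $t$, there are $r$ independent complete query trees of depth $t$.
\end{definition}

The roots of independent trees are shattered, so $\fdim(\Hc)\le V$. Conversely, $rt$ shattered points give $r$ independent complete trees of depth $t$, so the two dimensions are finite together. The Littlestone dimension~\cite{littlestone} is the largest depth of a single complete tree whose leaves are all reached. It is therefore finite exactly when $\fdim(\Hc)=0$. In that case we need a finer measure, which is a form of Shelah's $\omega$-rank.

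\begin{definition}[Thicket density]
Let $N\ge2$. Every nonempty class is \emph{$(N,0)$-branching}. A class is \emph{$(N,j+1)$-branching} if there is a query tree with $N$ leaves such that, for each leaf, the members reaching it form an $(N,j)$-branching class. The \emph{thicket density} $\rho(\Hc)$ is the supremum of the $j$ such that $\Hc$ is $(N,j)$-branching for every $N$.
\end{definition}

Taking $N=2$ shows that $\rho(\Hc)$ is at most the Littlestone dimension. Any $N$ distinct models are separated by a tree with $N$ leaves, so $\rho(\Hc)\ge1$ when $\Hc$ is infinite.

\section{Membership Inference with Bounded Queries}

We use the membership experiment of Yeom et al.~\cite{yeom}, with the query budget and the shared key made explicit.

\begin{experiment}[Membership experiment with $k$ queries]\label{exp:mem}
The training algorithm $A$ and the adversary $\A$ know $n$ and $\D$, and share a random key that is independent of the data.
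\begin{enumerate}
\item The model $A_S$ is trained on $S\sim\D^n$.
\item A fair bit $b$ is drawn. The challenge $z$ is a uniformly chosen entry of $S$ if $b=0$, and a fresh point from $\D$ if $b=1$.
\item $\A$ receives $z$, evaluates $A_S$ at up to $k$ adaptively chosen points of $\X$, and outputs a bit.
\end{enumerate}
\end{experiment}

\begin{definition}[Optimal membership advantage]
The advantage of $\A$ is $\Pr[\A=0\mid b=0]-\Pr[\A=0\mid b=1]$. We write $\Opt(\Hc,n,k)$ for its supremum over all distributions, proper training algorithms, and adversaries in Experiment~\ref{exp:mem}.
\end{definition}

Theorem~\ref{thm:main} is our main result. Its proof is assembled in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $\Hc$ be a model class.
\begin{enumerate}
\item[(a)] If its VC dimension is infinite, then $\Opt(\Hc,n,1)=1$ for every $n$.
\item[(b)] If its VC dimension is finite and its Littlestone dimension is infinite, then $r=\fdim(\Hc)$ is a positive integer and
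\[\Opt(\Hc,n,k)=(1+o(1))\,\Psi(rk/n).\]
\item[(c)] If $\Hc$ is infinite and its Littlestone dimension is finite, then $\rho=\rho(\Hc)$ is a positive integer and
\[\Opt(\Hc,n,k)=(1+o(1))\,\Psi\big((\rho\log k)/n\big).\]
\item[(d)] If $\Hc$ is finite, then $\Opt(\Hc,n,k)\le\Psi((\log|\Hc|)/n)$ for every $k$.
\end{enumerate}
The $o(1)$ terms tend to zero as $k\to\infty$, uniformly in $n$. The lower bounds in (a)--(c) hold even for algorithms with zero training error and zero test error.
\end{theorem}

Fix a target advantage $\alpha\in(0,1)$, and let $n\to\infty$. Since $\Opt$ is nondecreasing in $k$, the number of queries needed in the four cases is, respectively,
\[
1,\qquad (1+o(1))\frac{\Psi^{-1}(\alpha)\,n}{r},\qquad 2^{(1+o(1))\Psi^{-1}(\alpha)\,n/\rho},\qquad\infty .
\]

\subsection{Bounds from transcript counts}
We first show that the adversary can do no better than if the model were a string of $\log\pi(m,k)$ bits.

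\begin{theorem}\label{thm:pool}
For all $m,n,k\ge1$,
\[\Opt(\Hc,n,k)\le\Psi\Big(\frac{\log\pi(m,k)}{n}\Big)+\frac{2n^2}{m}.\]
\end{theorem}

\begin{proof}
Draw a pool $z_1,\dots,z_m\sim\D$ and independent uniform indices $I_0,\dots,I_n\in[m]$. Use $(z_{I_1},\dots,z_{I_n})$ as the training set and $z_{I_0}$ as the fresh point. The indices are distinct with probability at least $1-n^2/m$, and conditioned on this event we have the original experiment. The advantage thus changes by at most $2n^2/m$.

Now fix the pool, the key, and the adversary's coins. On challenge $z_j$ the adversary follows a fixed query tree. Each model defines a function $f:[m]\to\{0,1\}$ that indicates the challenges on which the adversary outputs 0. Let $\Fc$ be the family of these functions. It has at most $\pi(m',k)$ distinct restrictions to any $m'$ indices. The conditional advantage is at most $\E\max_{f\in\Fc}\dev(f)$, where
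\[\dev(f)=\frac1n\sum_{i=1}^nf(I_i)-\frac1m\sum_{j=1}^mf(j).\]
It remains to show that every nonempty family $\Fc'$ of Boolean functions on $[m]$ satisfies
\begin{equation}\label{eq:finite}
\E\max_{f\in\Fc'}\dev(f)\le\Psi\big((\log|\Fc'|)/n\big).
\end{equation}
Let $F$ be a maximizer, chosen as a function of $I_1,\dots,I_n$. Put $p_i=\E F(I_i)$, $p=\frac1n\sum_ip_i$, and $q=\E F(I_0)$, so that the left side is $p-q$. By convexity, data processing, and the independence of the indices,
\[n\kl(p\|q)\le\sum_{i=1}^n\kl(p_i\|q)\le\sum_{i=1}^n\mathsf{I}(F;I_i)\le\mathsf{I}(F;I_1,\dots,I_n)\le\log|\Fc'|,\]
where $\mathsf{I}$ is mutual information. This proves Equation~\ref{eq:finite}.
\end{proof}

With $m=n^3$, Equations~\ref{eq:psibounds} and~\ref{eq:sauer} give an explicit guarantee for classes of VC dimension $V$:
\begin{equation}\label{eq:explicit}
\Opt(\Hc,n,k)\le\sqrt{\frac{V(k+3\log n)\ln2}{2n}}+\frac2n.
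\end{equation}
If the queries depend on the challenge but not on earlier answers, the $m$ trees involve only $mk$ points, and $k$ can be replaced by $\log(k+1)$. The colluding adversary of Yeom et al.\ is of this kind. On a class of finite VC dimension it therefore needs exponentially many keys to keep a constant advantage.

For sharp asymptotics at all sample sizes we must remove the dependence of $m$ on $n$. We do so by chaining~\cite{dudley}.

\begin{lemma}\label{lem:upper}
Suppose that $B=B(k)\to\infty$, that $\log\pi(\lceil B^6\rceil,k)\le(1+o(1))B$, and that $\log\pi(m,k)=O(B+\log m)$ uniformly in $m$. Then $\Opt(\Hc,n,k)\le(1+o(1))\Psi(B/n)$ as $k\to\infty$, uniformly in $n$.
\end{lemma}

\begin{proof}
If $n\le B^2$, apply Theorem~\ref{thm:pool} with $m=\lceil B^6\rceil$. The additive term is at most $2B^{-2}$, whereas $\Psi(B/n)\ge\frac12B^{-1/2}$.

If $n>B^2$, take $m=n^3$ and let $\Fc$ be as in the preceding proof. Let $\delta_j=2^{-j}/B$, and let $\Fc_j\subseteq\Fc$ be a maximal subfamily whose members pairwise disagree on more than a $\delta_j$ fraction of $[m]$. Write $M_j=|\Fc_j|$. If $M_j\ge2$, a union bound shows that some list of $\lceil2\ln M_j/\delta_j\rceil$ indices separates all pairs in $\Fc_j$. Hence
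\[M_j\le\pi\big(\lceil2\ln M_j/\delta_j\rceil,k\big).\]
The last hypothesis gives $\log M_j=O(B+j+\log\log M_j)$, so $\log M_j=O(B+j)$. For $j=0$ the list then has length $O(B^2)$, and so $\log M_0\le(1+o(1))B$.

Let $J=\lceil\log m\rceil$, so that $\Fc_J=\Fc$. By maximality, each $f\in\Fc_j$ differs from some $f'\in\Fc_{j-1}$ on at most a $\delta_{j-1}$ fraction of $[m]$. Bernstein's inequality implies that any $M$ functions $g$ with $|g|\le1$ and $\E g(I_1)^2\le\delta$ satisfy $\E\max_g\dev(g)=O(\sqrt{\delta\log M/n}+\log M/n)$~\cite[Chapter~2]{blm}. We apply this to the differences $f-f'$ at each level, and apply Equation~\ref{eq:finite} to $\Fc_0$:
\begin{align*}
\E\max_{f\in\Fc}\dev(f)&\le\Psi\Big(\frac{\log M_0}{n}\Big)+\sum_{j=1}^JO\Big(\sqrt{\frac{2^{-j}(B+j)}{Bn}}+\frac{B+j}{n}\Big)\\
&\le(1+o(1))\Psi(B/n)+O\Big(\frac1{\sqrt n}+\frac{(B+\log n)\log n}{n}\Big).
\end{align*}
Since $n>B^2$, both the last term and $2n^2/m$ are $o(\sqrt{B/n})$. Equation~\ref{eq:psibounds} completes the proof.
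\end{proof}

\subsection{A colluding attack}
The attack treats the model as $r$ separate memory cells. An \emph{$(r,M)$-register of depth $k$} consists of query trees $T_1,\dots,T_r$ of depth at most $k$, each with $M$ of its leaves numbered $1,\dots,M$, and models $h_{j_1,\dots,j_r}\in\Hc$ for all $(j_1,\dots,j_r)\in[M]^r$ such that $h_{j_1,\dots,j_r}$ reaches leaf $j_i$ of $T_i$.

Let $\kappa:\X\to[N]$ be a fingerprint that is uniformly distributed under $\D$. The shared key consists of a uniformly random hash $\beta:[N]\to[r]$ and codewords $C_1,\dots,C_M:[N]\to\{0,1\}$ whose entries are independent Bernoulli variables with mean $q$. The hash assigns each person to one cell, and the cell records the codeword that best covers the people assigned to it.

\begin{algo}[Proper colluding training algorithm]\label{alg:train}
On input $S$:
\begin{enumerate}
\item For each $i\in[r]$, let $S_i$ consist of the entries $(x,y)$ of $S$ with $\beta(\kappa(x))=i$, and let $j_i$ maximize $\sum_{(x,y)\in S_i}C_j(\kappa(x))$ over $j\in[M]$.
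\item Return $h_{j_1,\dots,j_r}$.
\end{enumerate}
\end{algo}

\begin{adversary}[Register reader]\label{adv:read}
On input $z=(x,y)$:
\begin{enumerate}
\item Let $i=\beta(\kappa(x))$, and follow $T_i$ to recover $j_i$.
\item Output 0 if $C_{j_i}(\kappa(x))=1$, and output 1 otherwise.
\end{enumerate}
\end{adversary}

Theorem~\ref{thm:attack} says that the adversary benefits from all $r$ cells while paying to read only one.

\begin{theorem}\label{thm:attack}
For every $r\ge1$ and $\epsilon>0$ there is an $M_0$ such that, for all $M\ge M_0$ and all $n$, there are $q$ and $N$ for which Adversary~\ref{adv:read} has advantage at least $(1-\epsilon)\Psi((r\log M)/n)$ against Algorithm~\ref{alg:train}. These parameters do not depend on $\D$ or on the choice of register.
\end{theorem}

\begin{proof}
It suffices to take $\epsilon<1/2$ and obtain a factor $1-O(\epsilon)$. Let $\xi_1,\dots,\xi_M$ be independent copies of $\Bin(n,q)/n$, and let $g_q(n)=\E\max_j\xi_j-q\ge0$. The mean of $n+1$ bits is the average of their leave-one-out means, and the maximum is convex, so $g_q$ is nonincreasing.

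The training points and the fresh point have distinct fingerprints with probability at least $1-n^2/N$. Condition on this event. The fresh point is then accepted with probability $q$. Given its size, a nonempty bucket $S_i$ has an expected fraction $q+g_q(|S_i|)$ of its points accepted. The advantage is therefore at least
\begin{equation}\label{eq:bucket}
\E g_q\big(1+\Bin(n-1,1/r)\big)-2n^2/N.
\end{equation}
We claim that, once $M$ is large in terms of $\epsilon$ alone, for every $n$ there is a $q$ with
\begin{equation}\label{eq:cover}
g_q(n)\ge(1-3\epsilon)\Psi(R),\qquad\text{where }R=(\log M)/n.
\end{equation}
If $R\ge2\log(1/\epsilon)$, take $q=\epsilon$. Each $\xi_j$ equals 1 with probability $\epsilon^n\ge M^{-1/2}$, so $g_q(n)\ge1-e^{-\sqrt M}-\epsilon$.

Otherwise, let $(p_0,q_0)$ attain $\Psi(R)$, and set $p=(1-\epsilon)p_0+\epsilon/2$ and $q=(1-\epsilon)q_0+\epsilon/2$. Then $p-q=(1-\epsilon)\Psi(R)$ and $\kl(p\|q)\le(1-\epsilon)R$. Consider $n$ independent bits with mean $p$. Their log-likelihood ratio against mean $q$ has expectation at most $(1-\epsilon)\log M$. Because $p,q\in[\epsilon/2,1-\epsilon/2]$, its variance is $O_\epsilon(n(p-q)^2)=O_\epsilon(\log M)$. By two applications of Chebyshev's inequality, with probability at least $1/2$ the log-likelihood ratio is at most $(1-\epsilon/2)\log M$ and the mean of the bits is at least $p-n^{-1/2}$. Changing measure gives
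\[\Pr[\xi_j\ge p-n^{-1/2}]\ge\tfrac12M^{-1+\epsilon/2}.\]
For large $M$, then, $\max_j\xi_j\ge p-n^{-1/2}$ with probability at least $1-\epsilon$. The negative part of $\max_j\xi_j-q$ has expectation at most $\E|\xi_1-q|\le n^{-1/2}$. Thus $g_q(n)\ge(1-\epsilon)^2\Psi(R)-2n^{-1/2}$. Since $R$ is bounded, $n^{-1/2}=\sqrt{R/\log M}=O_\epsilon(\Psi(R)/\sqrt{\log M})$, and Equation~\ref{eq:cover} follows.

For $n\ge n_0(r,\epsilon)$, the bucket size in Equation~\ref{eq:bucket} is at most $n'=\lfloor(1+\epsilon)n/r\rfloor$ with probability at least $1-\epsilon$. Choosing $q$ by Equation~\ref{eq:cover} for $n'$ makes the expectation at least $(1-O(\epsilon))\Psi((r\log M)/n)$. For $n<n_0$, choose $q$ for $n$ itself. The expectation is then at least $(1-3\epsilon)\Psi((\log M)/n_0)$, which exceeds $1-4\epsilon$ for large $M$. In both cases, take $N$ large enough to absorb the term $2n^2/N$.
\end{proof}

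\section{Counting Transcripts}

A class of forest dimension $r$ has $\pi(m,k)\ge2^{rk}$ for all $m\ge r$. One might expect to do better with many trees that are each only partly independent of the others. Theorem~\ref{thm:forest} shows that such trees add nothing to the exponent as long as $\log m=o(\sqrt k)$.

\begin{theorem}\label{thm:forest}
If $\fdim(\Hc)=r<\infty$, there is a constant $C$ such that, for all $m,k\ge1$,
\[\log\pi(m,k)\le rk+C\big(k\log(2mk)\big)^{2/3}+C\log m.\]
\end{theorem}

Let $s=r+1$, and fix $t\ge1$ such that $\Hc$ has no $s$ independent complete trees of depth $t$. In particular, its VC dimension is less than $st$. All constants in the proof depend only on $s$ and $t$.

The proof has two parts. We first show that trees whose outcomes are nearly independent as random variables can reveal only about $r$ bits per step in total. We then show that any family of trees can be scheduled so that what they reveal at a typical step is nearly independent.

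\subsection{Dependence among query trees}
Lemma~\ref{lem:sparse} says that, among $s$ trees, few combinations of unlikely leaves can be reached.

\begin{lemma}\label{lem:sparse}
Let $T_1,\dots,T_s$ be query trees of depth at most $\ell$, where $\ell\ge1$. Let $\nu_j$ be a distribution on the leaves of $T_j$, and let $\nu=\nu_1\times\dots\times\nu_s$. For $a\ge0$, let $W_a$ be the set of tuples $(T_1(h),\dots,T_s(h))$, with $h\in\Hc$, such that $\nu_j(T_j(h))\le2^{-a}$ for every $j$. Then
\[\nu(W_a)\le3\ell\,2^{-2\gamma a},\qquad\text{where }\gamma=2^{-st}/(4t).\]
\end{lemma}

\begin{proof}
Assume $a>0$, and let $\theta=2^{-a/(2t)}$. We sample $2^t$ leaves from each tree in a way that usually produces a complete subtree.

Consider one tree $T_j$. The \emph{mass} of a node is the $\nu_j$-probability of the leaves below it. For a leaf $y$ and $0\le i\le t$, let $v_i(y)$ be the first node of mass at most $\theta^{2i}$ on the path to $y$, or $y$ itself if there is none. All leaves below $v_i(y)$ have the same value of $v_i$, so distinct values of $v_i$ are incomparable nodes. Also, $v_{i+1}(y)$ is at or below $v_i(y)$.

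Define random nodes $u_\sigma$ for binary strings $\sigma$ of length at most $t$. The empty string gets the root. Given $u_\sigma$ with $|\sigma|=i<t$, let $u_{\sigma0}$ and $u_{\sigma1}$ be independent copies of $v_{i+1}(y)$, where $y\sim\nu_j$ is conditioned to lie below $u_\sigma$. When $|\sigma|=t$, draw a leaf $y_\sigma\sim\nu_j$ conditioned to lie below $u_\sigma$. Then $u_\sigma$ is distributed as $v_{|\sigma|}(y)$ for $y\sim\nu_j$. For every $f\ge0$, downward induction on $|\sigma|$ gives
\[\E\Big[\prod_{\sigma'\text{ extends }\sigma,\ |\sigma'|=t}f(y_{\sigma'})\ \Big|\ u_\sigma\Big]\ge\big(\E[f(y)\mid y\text{ below }u_\sigma]\big)^{2^{t-|\sigma|}}.\]
The inductive step uses the conditional independence of the two children and Jensen's inequality. At the root, this reads $\E\prod_\sigma f(y_\sigma)\ge(\E f)^{2^t}$.

Run this process independently in all $s$ trees, and let $\mathcal{E}$ be the event that all $2^{st}$ tuples of sampled leaves lie in $W_a$. Applying the last inequality to one tree at a time, each time followed by Jensen's inequality over the other trees, gives
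\begin{equation}\label{eq:super}
\Pr[\mathcal{E}]\ge\nu(W_a)^{2^{st}}.
\end{equation}

On $\mathcal{E}$, every sampled leaf has mass at most $\theta^{2t}$, so every $u_\sigma$ has mass at most $\theta^{2|\sigma|}$. Suppose also that $u_{\sigma0}\ne u_{\sigma1}$ for all $|\sigma|<t$ in all trees. In each tree, the least common ancestors of these pairs then form a complete query tree of depth $t$ with leaves $y_\sigma$. A model that reaches $y_\sigma$ in the old tree reaches it in the new one. The $s$ new trees are therefore independent, contrary to the choice of $t$. So $\mathcal{E}$ implies that, in some tree and for some $\sigma$ of length $i<t$, the nodes $u_{\sigma0}$ and $u_{\sigma1}$ coincide and have mass at most $\theta^{2i+2}$.

Fix the tree and $\sigma$. If $u_\sigma$ has mass at least $\theta^{2i+1}$, such a coincidence has conditional probability at most $\theta$. If it has smaller mass, then it is not the root, and its parent has mass greater than $\theta^{2i}$. The path to it thus takes a step of conditional probability less than $\theta$. A $\nu_j$-random path does this with probability at most $2\ell\theta$. Hence $\Pr[\mathcal{E}]\le3s2^t\ell\theta$. We combine this with Equation~\ref{eq:super} and take the $2^{st}$-th root, using $3s2^t\le3\cdot2^{st}\le3^{2^{st}}$.
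\end{proof}

The next lemma turns this into an entropy inequality for any number of trees.

\begin{lemma}\label{lem:entropy}
There is a constant $C_1\ge1$ with the following property. Let $h$ be a random member of $\Hc$, let $T_1,\dots,T_m$ have depth at most $c$, where $c\ge1$, and let $Z_i=T_i(h)$ and $Z=(Z_1,\dots,Z_m)$. Then
\[\sum_i\Ent(Z_i)\le rc+C_1\Big(\sum_i\Ent(Z_i)-\Ent(Z)+\log(2mc)\Big).\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $Z$, let $\nu_i$ be the law of $Z_i$, and let $\nu=\prod_i\nu_i$. Write $a_i=\log(1/\nu_i(Z_i))$ and
\[\Gamma=\sum_i\Ent(Z_i)-\Ent(Z)=\E\log\frac{\mu(Z)}{\nu(Z)}.\]
Let $L$ be the sum of the $a_i$ that remain after the $r$ largest are discarded. By Jensen's inequality, $\E\max_ia_i\le\log\sum_i\E2^{a_i}\le c+\log m$. Therefore
\begin{equation}\label{eq:top}
\sum_i\Ent(Z_i)=\E\sum_ia_i\le r(c+\log m)+\E L.
\end{equation}

For a coloring $\chi:[m]\to[s]$, let $w_\chi=\min_{j\in[s]}\sum_{i:\chi(i)=j}a_i$, a function of $Z$. Running the trees of color $j$ one after another gives a single query tree of depth at most $mc$. (An unused color gives a tree with one node.) We put the product of the corresponding $\nu_i$ on its leaves and apply Lemma~\ref{lem:sparse} to these $s$ trees. With Jensen's inequality, this gives
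\begin{equation}\label{eq:color}
\gamma\E w_\chi-\Gamma=\E\log\frac{2^{\gamma w_\chi}\nu(Z)}{\mu(Z)}\le\log\sum_{a=0}^\infty2^{\gamma(a+1)}\nu(W_a)\le\log(mc)+O(1).
\end{equation}

Now fix $Z$ with $L>0$, and choose $\chi$ uniformly at random. Sort the $a_i$ in decreasing order and deal them cyclically into $s$ piles. The last pile holds the terms of rank $s,2s,\dots$, so its total is at least $L/s$, and the other piles have totals at least as large. Let $\lambda_j$ be the fraction of the total of pile $j$ that receives color $j$. The $\lambda_j$ are independent, lie in $[0,1]$, and have mean $1/s$. Since $w_\chi\ge(L/s)\prod_j\lambda_j$, we get $\E_\chi w_\chi\ge s^{-s-1}L$. Averaging Equation~\ref{eq:color} over $\chi$ now gives $\E L=O(\Gamma+\log(2mc))$, and Equation~\ref{eq:top} finishes the proof.
\end{proof}

\subsection{Random delays}
Lemma~\ref{lem:entropy} is weak when the trees duplicate each other's work. We limit the duplication by giving each tree a random head start. Information shared by several trees is then usually revealed by one of them before the others reach it. The resulting bound on the duplication does not depend on the number of trees.

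\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Take $m$ trees that attain $\pi(m,k)$. Choose one model for each joint outcome, and let $h$ be uniform among these models. The joint outcome has entropy $\Pi=\log\pi(m,k)$.

Fix an integer $c\in[1,k]$ and a number $\eta\in(0,1/2]$. For $j\in\mathbb{Z}$, let $Y_i[j]$ be the node of the $i$-th tree that $h$ reaches after $jc$ queries. This is the root if $j\le0$, and it is the final leaf if the path has already ended. For $u\in\mathbb{Z}^m$, write $Y[u]=(Y_1[u_1],\dots,Y_m[u_m])$. With $\one$ the all-ones vector and $e_i$ the $i$-th unit vector, define
\[\Delta(u)=\Ent(Y[u+\one]\mid Y[u]),\qquad\Delta_i(u)=\Ent(Y[u+e_i]\mid Y[u]),\qquad\Sigma(u)=\sum_i\Delta_i(u).\]
Given $Y[u]$, each $Y_i[u_i+1]$ is the outcome of a fixed query tree of depth at most $c$. Applying Lemma~\ref{lem:entropy} conditionally and averaging gives
\begin{equation}\label{eq:step}
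\Delta(u)\le\Sigma(u)\le rc+C_1\log(2mc)+C_1\big(\Sigma(u)-\Delta(u)\big).
\end{equation}
In the other direction, we expand $\Delta(u)$ by the chain rule and condition each term on the next block of every other tree. Conditioning can only lower entropy, so
\begin{equation}\label{eq:chain}
\Delta(u)\ge\sum_i\Delta_i(u+\one-e_i).
\end{equation}

Let $G=(G_1,\dots,G_m)$ have independent geometric coordinates, with $\Pr[G_i=g]=\eta(1-\eta)^g$ for $g\ge0$. Let $U^\tau=G+\tau\one$ for $\tau\in\mathbb{Z}$. For every value of $G$, the chain rule gives $\sum_\tau\Delta(U^\tau)=\Pi$. Conditioned on $G_i\ge1$, the vector $G-e_i$ has the law of $G$. Since $\Delta_i\ge0$, it follows that
\[\E\Delta_i(U^{\tau+1}-e_i)\ge(1-\eta)\E\Delta_i(U^{\tau+1}).\]
By Equation~\ref{eq:chain}, $\E\Delta(U^\tau)\ge(1-\eta)\E\Sigma(U^{\tau+1})$. Summing over $\tau$ yields
\begin{equation}\label{eq:delay}
\E\sum_\tau\big(\Sigma(U^\tau)-\Delta(U^\tau)\big)\le\frac{\Pi}{1-\eta}-\Pi\le2\eta\Pi.
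\end{equation}
Both $\Delta(U^\tau)$ and $\Sigma(U^\tau)$ vanish unless $-\max_iG_i\le\tau<\lceil k/c\rceil$. Each $G_i$ is stochastically dominated by an exponential variable of rate $\eta$, so $\E\max_iG_i\le(1+\ln m)/\eta\le\Lambda/\eta$, where $\Lambda=\log(2mk)$. We sum Equation~\ref{eq:step} over this range of $\tau$, take expectations, and use Equation~\ref{eq:delay}:
\begin{equation}\label{eq:final}
(1-2C_1\eta)\,\Pi\le\Big(\frac kc+1+\frac\Lambda\eta\Big)(rc+C_1\Lambda).
\end{equation}

Suppose that $\Lambda^2\le k/(4C_1)^3$. Take $c=\lceil(k\Lambda)^{1/3}\rceil\le k$ and $\eta=\Lambda/c\le1/(4C_1)$. The right side of Equation~\ref{eq:final} is then $rk+O((k\Lambda)^{2/3})$. Since $(1-2C_1\eta)^{-1}\le1+4C_1\eta$ and $\eta k\le(k\Lambda)^{2/3}$, we obtain $\Pi\le rk+O((k\Lambda)^{2/3})$. In the remaining case $k\le4C_1(k\Lambda)^{2/3}$, and the theorem follows from Equation~\ref{eq:sauer}.
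\end{proof}

\subsection{Classes of finite Littlestone dimension}
When $r=0$ the transcript count is polynomial. The integrality of its degree is due to Bhaskar~\cite{bhaskar}, who also credits an independent proof by Freitag and Mubayi. We include a proof of the form that we need.

\begin{lemma}\label{lem:thicket}
If $\rho=\rho(\Hc)$ is finite, then $\pi(1,k)=O(k^\rho)$. If also $\rho\ge1$, then $\pi(1,k)\ge\lfloor k/\rho\rfloor^\rho$.
\end{lemma}

\begin{proof}
A tree with $N$ leaves has depth less than $N$. Composing the trees that witness $(N,\rho)$-branching thus gives $\pi(1,\rho N)\ge N^\rho$, which implies the lower bound.

For the upper bound, fix $N$ such that $\Hc$ is not $(N,\rho+1)$-branching, and consider the reachable nodes of a tree of depth at most $k$. The \emph{rank} of a node is the largest $j$ such that the models reaching it form an $(N,j)$-branching class. Ranks are at most $\rho$ and do not increase along paths. A node of rank $j$ cannot have $N$ incomparable descendants of rank $j$, because their least common ancestors would form a query tree witnessing rank $j+1$. Its descendants of rank $j$ therefore lie on fewer than $N$ paths, and number at most $N(k+1)$. Let $L_j$ be the largest number of reachable leaves below a node of rank at most $j$. Then $L_0<N$ and $L_j\le2N(k+1)\max(1,L_{j-1})$, so $L_\rho=O(k^\rho)$.
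\end{proof}

\section{Connection between dimension and membership advantage}

Both dimensions survive partitioning. Suppose that $\Hc$ is a union of finitely many nonempty classes $\Hc_i$, so that $\pi_\Hc\le\sum_i\pi_{\Hc_i}$. If $1\le\fdim(\Hc)=r<\infty$, then some $\Hc_i$ has forest dimension $r$. Otherwise Theorem~\ref{thm:forest} would give $2^{rk}=\pi_\Hc(r,k)\le2^{(r-1)k+o(k)}$. By Lemma~\ref{lem:thicket}, the same holds for finite thicket density. We apply this to the \emph{cells} of a finite set $Q\subseteq\X$, meaning the subclasses obtained by grouping models according to their labels on $Q$.

\subsection{The optimal advantage}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), we use the idea of Yeom et al.~\cite{yeom}. Take shattered points $x_1,\dots,x_N,x_1',\dots,x_N'$, and let $\D$ be uniform on the pairs $(x_i,0)$. The algorithm returns a model that labels every $x_i$ with 0, and labels $x_i'$ with 1 exactly when $x_i$ occurs in $S$. On challenge $(x_i,0)$, a query at $x_i'$ gives advantage at least $1-n/N$. Now let $N\to\infty$.

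For the upper bound in (b), Theorem~\ref{thm:forest} and Equation~\ref{eq:sauer} verify the hypotheses of Lemma~\ref{lem:upper} with $B=rk$. For the upper bound in (c), running $m$ trees in sequence gives $\pi(m,k)\le\pi(1,mk)=O((mk)^\rho)$. This verifies the hypotheses with $B=\rho\log k$.

For the lower bounds, note that $\X$ is infinite because $\Hc$ is. Given $N$, take any set $Q$ of $N$ points. In case (b), some cell of $Q$ has forest dimension $r$, and so contains an $(r,2^k)$-register of depth $k$. In case (c), some cell has thicket density $\rho$, and so contains a $(1,\lfloor k/\rho\rfloor^\rho)$-register of depth $k$. Let $\D$ be uniform on $Q$, with the labels of that cell, and let $\kappa$ enumerate $Q$. Algorithm~\ref{alg:train} then makes no errors on the support of $\D$. The size of the register does not depend on $N$, so Theorem~\ref{thm:attack} gives the stated advantage.

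For (d), use $\pi(m,k)\le|\Hc|$ and let $m\to\infty$ in Theorem~\ref{thm:pool}.
\end{proof}

\subsection{Subverting a given algorithm}
So far the colluding parties have chosen the distribution. We now fix both the distribution and the honest algorithm, as in Theorem~4 of Yeom et al. The \emph{distance} between two models is the probability under $\D$ that their predictions differ.

\begin{theorem}\label{thm:subvert}
Let $\Hc$ have finite VC dimension, let the marginal of $\D$ on $\X$ be atomless, and let $\delta>0$ and $r\ge1$. Suppose that every ball of radius $\delta$ in $\Hc$ has forest dimension at least $r$. Then, for all large $k$, every $n$, and every proper algorithm $A$, there is a proper algorithm $A'$ that runs $A$ and always returns a model within distance $3\delta$ of $A_S$, and against which a $k$-query adversary has advantage at least $(1-o(1))\Psi(rk/n)$. The $o(1)$ term tends to zero as $k\to\infty$, uniformly in $n$ and $A$.
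\end{theorem}

\begin{proof}
The disagreement sets of pairs of models form a family of finite VC dimension. By the $\epsilon$-net theorem~\cite{blumer}, some finite set $Q$ meets each of them that has probability greater than $\delta$. Every cell of $Q$ thus has diameter at most $\delta$. In each cell of forest dimension at least $r$, fix an $(r,2^{k-|Q|})$-register of depth $k-|Q|$.

For each cell $P$, pick $h_P\in P$. The cells partition the ball of radius $\delta$ around $h_P$, so some cell $P'$ of forest dimension at least $r$ meets this ball. By the triangle inequality, every model in $P'$ is within $3\delta$ of every model in $P$.

The algorithm $A'$ finds the cell $P$ containing $A_S$ and runs Algorithm~\ref{alg:train} with the register of $P'$. A uniform fingerprint exists for every $N$ because the marginal is atomless. The adversary queries $Q$ to identify $P'$ and then acts as Adversary~\ref{adv:read}. The index that it recovers is the same function of $S$ and the key whichever register was used. Theorem~\ref{thm:attack} therefore gives advantage $(1-o(1))\Psi(r(k-|Q|)/n)$, and $|Q|$ does not depend on $k$ or $n$.
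\end{proof}

Since $A'$ is proper, uniform convergence bounds its generalization error by $O(\sqrt{V/n})$. When $r=\fdim(\Hc)$, Theorem~\ref{thm:main} shows that no proper subversion does asymptotically better, even one that gives up on accuracy.

\section{Evaluation on Standard Model Classes}

We now compute the forest dimension of several familiar classes. Upper bounds usually follow from a simple count. If a class labels $N$ points in $O(N^D)$ ways, then $\pi(m,k)=O((m2^k)^D)$, so its forest dimension is at most $D$. Table~\ref{tbl} lists the resulting query costs, using the numerical value $\Psi^{-1}(1/2)\approx0.77$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Model class & Dimension & Queries for advantage $1/2$\\
\hline
Linear classifiers in $\mathbb{R}^d$ & $r=d$ & $0.77\,n/d$\\
Axis-parallel boxes in $\mathbb{R}^d$ & $r=2d$ & $0.77\,n/(2d)$\\
Decision trees with $s$ axis-parallel splits & $r=s$ & $0.77\,n/s$\\
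A threshold on $\mathbb{R}$ with $s$ exceptions & $r=1$ & $0.77\,n$\\
Sets of at most $s$ real numbers & $\rho=s$ & $2^{0.77\,n/s}$\\
\hline
\end{tabular}
\caption{First-order query cost as $n\to\infty$ with the class fixed. In the last row the approximation is in the exponent.}
\label{tbl}
\end{table}

\subsection{Linear and tree models}
The classifiers $x\mapsto\one[w\cdot x\ge\theta]$ label $N$ points of $\mathbb{R}^d$ in $O(N^d)$ ways~\cite{cover}. Conversely, fix $\theta\ne0$ and let each $w_i$ range over $2^t$ values in a short interval not containing zero. Labels on the $i$-th coordinate axis depend only on $w_i$, so binary searches along the axes give $d$ independent complete trees of depth $t$. Thus $r=d$.

If the features have a density, every linear classifier can be approximated by one with $\theta$ and all $w_i$ nonzero, and short enough intervals keep this construction inside any given ball. Theorem~\ref{thm:subvert} therefore applies, for every $\delta$, to every algorithm that returns a linear classifier.

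Boxes label $N$ points in $O(N^{2d})$ ways, and their faces can be located independently along the $2d$ half-axes. Decision trees with $s$ splits label $N$ points in $O(N^s)$ ways, and $s$ splits on one coordinate with alternating labels can be located independently in $s$ disjoint intervals.

\subsection{Models that memorize exceptions}
Capacity for memorizing individual points need not help at all. Consider the indicators of $(-\infty,\theta]\cup F$ with $|F|\le s$, a class of VC dimension $s+1$. For each of two query trees, record the steps at which a point of $F$ is queried for the first time. There are at most $(k+1)^{2s}$ such records. Given the record, each tree can be simulated with at most $k$ queries to the threshold alone. Hence $\pi(2,k)\le(k+1)^{2s}2^{k+1}$, and $r=1$ for every $s$. Without the threshold, $\pi(1,k)=\sum_{i\le s}\binom ki$, so $\rho=s$ by Lemma~\ref{lem:thicket}.

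\section{Related Work}

\subsection{Privacy and machine learning}
Shokri et al.~\cite{shokri} demonstrated membership inference against learned models, and Choquette-Choo et al.~\cite{labelonly} showed that labels alone can suffice. Our starting point is the colluding attack of Yeom et al.~\cite{yeom}, which they relate to algorithm substitution attacks~\cite{bpr}. Song et al.~\cite{song} hide training data in the low-order bits of parameters for white-box extraction, and in the labels of synthetic points for black-box extraction. Chen and Pattabiraman~\cite{chen} develop the second technique into an accurate membership attack on deep networks. These works construct attacks but do not determine the best attack within a given class. Our attack on linear classifiers combines the low-order encoding of Song et al.\ with the line searches that Lowd and Meek~\cite{lowd} use to recover a linear classifier.

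The cost of storing a set approximately has been studied since Carter et al.~\cite{carter}, and with two-sided error by Pagh and Rodler~\cite{pagh}. Guo and Li~\cite{guoli} show that the optimal space per key in a sparse universe is a relative entropy. Equations~\ref{eq:finite} and~\ref{eq:cover} are a version of that tradeoff that is uniform in $n$, and we do not claim the tradeoff as new. It takes the number of stored bits as given. In our setting that number is typically infinite, and the problem is to find how many bits the queries can reach. Our proof of Theorem~\ref{thm:pool} follows the information-theoretic approach to generalization~\cite{xu,steinke}.

\subsection{Counting theorems}
The function $\pi(m,1)$ is the growth function of VC theory~\cite{sauer,shelah}, and $\pi(1,k)$ is Bhaskar's thicket shatter function~\cite{bhaskar}. Guingona and Hill~\cite{guingona} study op-rank and Shelah's patterns of independent orders. Independent thresholds give independent trees by binary search, so the forest dimension is close in spirit to their op-dimension. Chase and Freitag~\cite{chase} prove a Sauer--Shelah lemma for op-rank. There, each batch of queries may depend on all previous answers. Our trees cannot see each other's answers, and the two notions differ: two queries per round to an interval can yield all four outcomes at every round, but so can two queries to a class of paths in a four-way tree, where a single search is being shared.

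Marcus and Tardos~\cite{marcus} and Klazar and Marcus~\cite{klazar} show that pattern-avoiding subsets of the grid $[N]^{r+1}$ have $O(N^r)$ points. Theorem~\ref{thm:forest} exhibits a similar jump between integer exponents. Its error term is weaker, but it applies to arbitrary classes and to a growing number of arbitrary trees.

The counting in Lemma~\ref{lem:sparse} adapts Erd\H{o}s's argument for complete multipartite hypergraphs~\cite{erdos}. Memoryless random shifts are used in online learning~\cite{kalai} and graph decomposition~\cite{mpx}, and the reduction of correlation by conditioning appears in correlation rounding~\cite{rt}. Equation~\ref{eq:delay} draws on both ideas.

\section{Conclusion and Future Directions}

We determined how many label queries a colluding adversary needs when the training algorithm is confined to a given class of binary classifiers. Overfitting is not necessary for membership inference, even for linear models. However, attacks with $o(n)$ queries are possible only in classes of infinite VC dimension. In all other infinite classes, the first-order cost is set by a single integer.

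Several questions remain. Our asymptotics hold the class fixed, and when its dimension grows with $n$ we have only bounds such as Equation~\ref{eq:explicit}. The optimal attack searches through $2^k$ codewords and needs parameters whose precision grows with $k$, so it would be useful to know the cost under limits on time and precision. We also do not know whether Theorem~\ref{thm:forest} can be sharpened to $\pi(m,k)\le2^{rk}(2mk)^{O(1)}$, or which rates can occur for models with more than two labels.

\begin{thebibliography}{99}\small
\bibitem{yeom} S. Yeom, I. Giacomelli, M. Fredrikson, and S. Jha, ``Privacy risk in machine learning: Analyzing the connection to overfitting,'' in \emph{CSF}, 2018. arXiv:1709.01604.
\bibitem{sauer} N. Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory A}, 1972.
\bibitem{shelah} S. Shelah, ``A combinatorial problem; stability and order for models and theories in infinitary languages,'' \emph{Pacific J. Math.}, 1972.
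\bibitem{bhaskar} S. Bhaskar, ``Thicket density,'' \emph{J. Symbolic Logic}, 2021. arXiv:1702.03956.
\bibitem{guoli} A. Guo and J. Li, ``Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing,'' in \emph{ICML}, 2026. arXiv:2602.00906.
\bibitem{blumer} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, 1989.
\bibitem{vajda} I. Vajda, ``Note on discrimination information and variation,'' \emph{IEEE Trans. Inform. Theory}, 1970.
\bibitem{littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound,'' \emph{Machine Learning}, 1988.
\bibitem{dudley} R. Dudley, ``Central limit theorems for empirical measures,'' \emph{Ann. Probab.}, 1978.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
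\bibitem{cover} T. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electronic Computers}, 1965.
\bibitem{shokri} R. Shokri, M. Stronati, C. Song, and V. Shmatikov, ``Membership inference attacks against machine learning models,'' in \emph{IEEE S\&P}, 2017.
\bibitem{labelonly} C. Choquette-Choo, F. Tram\`er, N. Carlini, and N. Papernot, ``Label-only membership inference attacks,'' in \emph{ICML}, 2021.
\bibitem{bpr} M. Bellare, K. Paterson, and P. Rogaway, ``Security of symmetric encryption against mass surveillance,'' in \emph{CRYPTO}, 2014.
\bibitem{song} C. Song, T. Ristenpart, and V. Shmatikov, ``Machine learning models that remember too much,'' in \emph{CCS}, 2017.
\bibitem{chen} Z. Chen and K. Pattabiraman, ``A method to facilitate membership inference attacks in deep learning models,'' in \emph{NDSS}, 2025.
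\bibitem{lowd} D. Lowd and C. Meek, ``Adversarial learning,'' in \emph{KDD}, 2005.
\bibitem{carter} L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, ``Exact and approximate membership testers,'' in \emph{STOC}, 1978.
\bibitem{pagh} R. Pagh and F. Rodler, ``Lossy dictionaries,'' in \emph{ESA}, 2001.
\bibitem{xu} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.
\bibitem{steinke} T. Steinke and L. Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
\bibitem{guingona} V. Guingona and C. D. Hill, ``On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension,'' arXiv:1307.4113.
\bibitem{chase} H. Chase and J. Freitag, ``Model theory and combinatorics of banned sequences,'' arXiv:1801.07640.
\bibitem{marcus} A. Marcus and G. Tardos, ``Excluded permutation matrices and the Stanley--Wilf conjecture,'' \emph{J. Combin. Theory A}, 2004.
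\bibitem{klazar} M. Klazar and A. Marcus, ``Extensions of the linear bound in the F\"uredi--Hajnal conjecture,'' \emph{Adv. Appl. Math.}, 2007.
\bibitem{erdos} P. Erd\H{o}s, ``On extremal problems of graphs and generalized graphs,'' \emph{Israel J. Math.}, 1964.
\bibitem{kalai} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem{mpx} G. Miller, R. Peng, and S. C. Xu, ``Parallel graph decompositions using random shifts,'' in \emph{SPAA}, 2013.
\bibitem{rt} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{SODA}, 2012.
\end{thebibliography}

\end{document}
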